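\documentclass[aps,pre,onecolumn,amsfonts,amssymb]{revtex4}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eop}{\hfill$\square$}
\begin{document}
\title{Worst-case range of the stationary Fokker-Planck approximation\\ in games with many strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The long-run behavior of an evolutionary game in a population of size $N$ is often computed from a Fokker-Planck equation, on the understanding that this is accurate when selection and mutation are weak. For the frequency dependent Moran process with $d$ strategies, such an equation was derived in [A.~Traulsen, J.~C. Claussen, and C.~Hauert, Phys.\ Rev.\ E {\bf 74}, 011901 (2006)]. Here we determine how weak these forces have to be, up to a constant factor in the exponent. Let the payoffs lie in $[-1,1]$, let the selection intensity $w$ and the total mutation probability be at most $\sigma/N$, and let every mutation have probability at least $1/N$. First, if $d$ is fixed and $\sigma\le N^{\alpha}$ with $\alpha<1/(d+5)$, the stationary solution gives the probability of every sample of at most $\sigma$ individuals with vanishing relative error. This holds uniformly over all such games and mutation matrices. Second, there is an absolute constant $C_*$ such that for every $d\ge C_*$ there are zero-sum games and mutation matrices, tuned to $N$ and with $\sigma\le N^{C_*/d}$, for which the Moran process concentrates on one pure strategy and the stationary solution on another. The worst-case threshold is therefore $\sigma=N^{\Theta(1/d)}$. In particular, no condition $Nw^k\ll1$ with $k>1$ justifies the approximation for all numbers of strategies.
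\end{abstract}
\maketitle

\section{Introduction}

Selection, mutation and random drift together decide which types prevail in a finite population. Their joint effect has long been computed by replacing the individual based process with a diffusion \cite{wright}. In evolutionary game theory, a standard individual based model is the frequency dependent Moran process \cite{moran,nowak}. Traulsen, Claussen and Hauert derived its Fokker-Planck equation, first for two strategies \cite{tch05} and then for $d$ strategies with arbitrary mutations \cite{tch06}. They obtained the stationary solution when the probability current vanishes, noted that for $d>2$ it often does not, and cautioned that a continuum description may be inappropriate in high dimension. This leaves open when the stationary solution describes the population.

On bounded time intervals, diffusion approximations are controlled in great generality \cite{kurtz}. Explicit error bounds, including bounds at stationarity, are available for neutral models \cite{ethier,gan,bgan}. General comparisons of stationary distributions involve the mixing time \cite{jerrum}, which under selection can be exponential in $Nw$. At fixed selection intensity $w$, the truncated equation misjudges rare transitions and can single out the wrong attractor \cite{hanggi,zhou}. For two strategies, this defect disappears when $w$ is small enough. Mobilia and Assaf found the condition $Nw^2\ll1$ for fixation probabilities in the linear noise version of the approximation \cite{mobilia}, and the exact and approximate exponents given in Ref.~\cite{zhou} differ by $O(Nw^3)$. One might expect a condition of this kind to suffice for any number of strategies.

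We show that none does. Suppose that all mutations have probability at least $1/N$, and that selection and mutation are at most of order $N^{\alpha-1}$. The supremum of the exponents $\alpha$ for which the stationary solution is correct for all games with $d$ strategies is then of order $1/d$. The positive half of this statement needs no assumption on the dynamics. The negative half rests on specially constructed games and mutation matrices that depend on $N$.

Several ideas come from earlier work. The recursion for sample probabilities is the one behind the ancestral selection graph \cite{krone}. Our stability estimate for it is in the spirit of O'Cinneide's entrywise perturbation bound for finite Markov chains \cite{ocinneide} and of Lacker's use of hierarchies of marginals \cite{lacker}. Lotka-Volterra and replicator equations are known to emulate other differential equations \cite{kozlov,andrade}. That noise limits a $d$-dimensional system to a number of distinguishable states which is polynomial in the inverse noise, with exponent proportional to $d$, is the point of view of Ref.~\cite{brs}.

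In Sec.~\ref{moran} we recall the Moran process, and in Sec.~\ref{fpe} its Fokker-Planck equation. Section~\ref{stat} states both results and proves the positive one. The counterexample is constructed in Sec.~\ref{game}. Two longer calculations are given in the Appendices.

\section{Moran process with mutations}
\label{moran}

Let $x=(x_1,\dots,x_d)$ be the frequencies of the strategies, and let $M=(m_{jk})$ be a payoff matrix with $|m_{jk}|\le1$. As in Ref.~\cite{tch06}, fitness and mean fitness are
\begin{equation}
\pi_j=1-w+w\,\frac{N(Mx)_j-m_{jj}}{N-1},\qquad \phi=\sum_jx_j\pi_j .
\end{equation}
A parent of type $k$ has offspring of type $j$ with probability $q_{kj}$. In each step a uniformly chosen individual is replaced by an offspring, which has type $j$ with probability
\begin{equation}
y_j=\frac1\phi\sum_kx_k\pi_kq_{kj}.
\end{equation}
We say that the model has \emph{strength at most $\sigma$} and \emph{mutation floor $\mu>0$} if
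\begin{equation}
Nw\le\sigma,\qquad N(1-q_{kk})\le\sigma,\qquad Nq_{kj}\ge\mu\qquad\text{for all }j\ne k .
\end{equation}
Throughout, $1\le\sigma\le N/10$. The floor $\mu=1$ corresponds to mutation just above the critical rate $1/(N+d)$ of Ref.~\cite{tch06}.

The process has a unique stationary distribution $P$. This is unchanged if steps occur at the times of a Poisson process of rate $N^2$, which gives the generator
\begin{equation}
Gf(x)=N^2\sum_{j,k}x_ky_j\Big[f\Big(x+\frac{{\bf e}_j-{\bf e}_k}{N}\Big)-f(x)\Big].
\end{equation}

\section{Fokker-Planck equation}
\label{fpe}

Expanding $G$ to second order gives $L=\sum_ja_j\partial_j+\frac12\sum_{j,k}b_{jk}\partial_j\partial_k$, where
\begin{equation}
a_j=N(y_j-x_j),\qquad b_{jk}=\delta_{jk}(x_j+y_j)-x_jy_k-x_ky_j .
\end{equation}
Up to the unit of time, $\dot\rho=L^*\rho$ is the Fokker-Planck equation of Ref.~\cite{tch06}. Since all $y_j$ are positive, it is uniformly elliptic on the closed simplex. It therefore has a unique stationary probability density $\rho\in H^1$ with no flux through the boundary, in the weak sense that the current $a\rho-\frac12\nabla\cdot(b\rho)$ is orthogonal to all gradients \cite{droniou}.

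We write $P(f)$ and $\rho(f)$ for averages. On the face $x_k=0$ we have $b_{kj}=y_k(\delta_{kj}-x_j)$. One integration by parts thus yields, for every smooth $f$,
\begin{equation}
\rho(Lf)+\sum_k\ell_k(D_kf)=0,\qquad D_k=\partial_k-\sum_jx_j\partial_j ,
\label{bar}
\end{equation}
where $\ell_k$ is a finite nonnegative measure on that face.

Put $s_0=5\sigma/N$. From $|\pi_j/\phi-1|\le4w$ we obtain
\begin{equation}
|y_j-x_j|\le s_0,\qquad a_j\ge\mu-8\sigma x_j,\qquad 0\le b_{jj}\le2(x_j+s_0).
\label{basic}
\end{equation}
The coefficients are close to those of the Wright-Fisher diffusion. Namely, $a=a^0+O(\sigma^2/N)$ and $b=b^0+O(s_0)$, where $b^0_{jk}=2x_j(\delta_{jk}-x_k)$ and
\begin{equation}
a^0_j=\sum_{k,l,l'}c_j(kll')\,x_kx_lx_{l'},\qquad
c_j(kll')=N(q_{kj}-\delta_{kj})+Nw(1+m_{ll'})(\delta_{jl}-\delta_{jk}).
\end{equation}
These numbers are jump rates from $k$ to $j$:
\begin{equation}
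\sum_jc_j(kll')=0,\qquad c_j(kll')\ge\mu\ \ (j\ne k),\qquad c_k(kll')\ge-3\sigma .
\label{rates}
\end{equation}

\section{Stationary distribution}
\label{stat}

For a word $\omega=\omega_1\cdots\omega_n$ of strategies, let $U(\omega)$ be the probability under $P$ that $n$ individuals drawn without replacement have these types. The Fokker-Planck equation predicts the value $\rho(x^\omega)$, where $x^\omega=x_{\omega_1}\cdots x_{\omega_n}$.

\begin{theorem}
\label{valid}
For $d\ge2$ and $0<\mu<1$ there is a constant $C=C(d,\mu)$ with the following property. If
\[
E=C(\sigma\ln N)^{d+5}N^{-\mu}\le1,
\]
then every model with $d$ strategies, strength at most $\sigma$ and mutation floor $\mu$ satisfies
\[
e^{-E}\le U(\omega)/\rho(x^\omega)\le e^{E}
\]
for all words of length at most $\sigma$.
\end{theorem}

\begin{theorem}
\label{fail}
There is an absolute constant $C_*$ with the following property. For every fixed $d\ge C_*$ and all large $N$, there is a model with $d$ strategies, an antisymmetric payoff matrix, strength at most $N^{C_*/d}$ and mutation floor $1$, such that
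\[
P(x_1)\to1\qquad\text{but}\qquad\rho(x_2)\to1\qquad\text{as }N\to\infty .
\]
\end{theorem}

Call a sequence $\sigma_N$ \emph{safe for $d$ strategies} if $\max_j|P(x_j)-\rho(x_j)|\to0$ uniformly over the models with strength at most $\sigma_N$ and floor $1$. Let $\alpha_d$ be the supremum of the $\alpha<1$ for which $N^\alpha$ is safe. A model with floor $1$ has every floor $\mu<1$, so the two theorems give the following.

\begin{corollary}
For all $d\ge2$,
\[
\frac1{d+5}\le\alpha_d\le\frac{C_*}{d}.
\]
A sequence $\sigma_N$ is safe for every fixed $d$ if and only if $\ln\sigma_N/\ln N\to0$.
\end{corollary}

To prove Theorem~\ref{valid}, we show that both families of sample probabilities nearly solve the same linear hierarchy, and that this hierarchy is stable. In the rest of this section, constants depend only on $d$ and $\mu$, and
\[
n_0=\lceil18\sigma\rceil+2,\qquad n_1=n_0\lceil\log_24N\rceil,\qquad\gamma=\frac{\mu}{4n_1^2}.
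\]

\subsection{Stability of the hierarchy}

A \emph{sampling law} is a nonnegative function $u$ on the words of length at most $n_1+2$ that is invariant under permutations of the letters and satisfies $u(\emptyset)=1$ and $u(\eta)=\sum_ju(\eta j)$. For a word $\eta$ of length $n-1$ containing $i_j(\eta)$ letters $j$, put
\begin{equation}
J(\eta,j)=i_j(\eta)u(\eta)-(n-1)u(\eta j)+\sum_{k,l,l'}c_j(kll')\,u(\eta kll')+{\cal E}(\eta,j).
\label{J}
\end{equation}
We call $u$ \emph{$\delta$-stationary} if there are errors with
\[
\sum_j{\cal E}(\eta,j)=0,\qquad\sum_j|{\cal E}(\eta,j)|\le\delta\,u(\eta),
\]
such that every word $\omega$ of length $1\le n\le n_1$ satisfies
\begin{equation}
\sum_{r=1}^nJ(\omega\setminus r,\omega_r)=0 .
\label{hier}
\end{equation}
Here $\omega\setminus r$ is $\omega$ without its $r$th letter.

\begin{lemma}
\label{stab}
Let $1/N\le\delta\le\gamma/4$. Any two $\delta$-stationary sampling laws $U$ and $u$ satisfy $|\ln(U/u)|\le8(n_1+1)^d\delta/\gamma$ on all words of length at most $n_0$.
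\end{lemma}

\emph{Proof.} By Eq.~(\ref{rates}), $J(\eta,j)\ge(\mu/2)u(\eta)-(n+3\sigma)u(\eta j)$. Inserting this into Eq.~(\ref{hier}) gives
\begin{equation}
u(\eta j)\ge\gamma\,u(\eta)\qquad\text{for }|\eta|<n_1,
\label{harnack}
\end{equation}
and likewise for $U$. In particular, both laws are positive up to length $n_1$.

Put $\vartheta=4\delta/\gamma\le1$. The interval spanned by the values of $\ln(U/u)$ on words of length $n_0$ contains $0$. It suffices to show that its length is at most $2\vartheta(n_1+1)^d$, because shorter words follow by summation.

Suppose that it is longer. By symmetry, $\ln(U/u)$ takes at most $(n_1+1)^d$ values on words of length at most $n_1$. Hence some interior point $\ln t$ of the interval has distance at least $\vartheta$ from all of them. On these words, $W=U-tu$ satisfies
\begin{equation}
|W|\ge\frac\vartheta4\,(U+tu).
\label{gap}
\end{equation}
Let $\chi$ be the indicator of $W>0$, and define
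\[
B_n=\sum_{|\omega|=n}W(\omega)_+,\qquad
\Delta_n=B_n-B_{n-1}=\sum_{|\eta|=n-1}\min\Big(\sum_jW(\eta j)_+,\ \sum_jW(\eta j)_-\Big).
\]
Then $0\le\Delta_n\le1$. Call $\eta$ \emph{mixed} if $\chi(\eta j)$ depends on $j$. Equations (\ref{harnack}) and (\ref{gap}) give
\begin{equation}
\Delta_n\ge\delta\sum_{|\eta|=n-1,\ \eta\ {\rm mixed}}(U+tu)(\eta)\qquad\text{for }n\le n_1 .
\label{mixed}
\end{equation}

Now take Eq.~(\ref{hier}) for $W$, sum it over the words of length $n$ with $W>0$, and divide by $n$. By symmetry, the result is $\sum_{\eta,j}\chi(\eta j)J_W(\eta,j)=0$, where $J_W=J_U-tJ_u$. We bound the contributions of the terms in Eq.~(\ref{J}) in turn.

The first two terms contribute at most $(n-1)(B_{n-1}-B_n)=-(n-1)\Delta_n$.

The errors sum to zero over $j$, so only mixed words contribute to them. By Eq.~(\ref{mixed}), their contribution is at most $\Delta_n$.

In the third term, the coefficient of $W(\eta kll')$ is $\sum_jc_j(kll')[\chi(\eta j)-\chi(\eta k)]$. By Eq.~(\ref{rates}), it has modulus at most $3\sigma$, and it is zero or of sign opposite to $W(\eta k)$. The product is therefore positive only if $W(\eta kll')$ and $W(\eta k)$ have opposite signs. The sum of $|W(\eta kll')|$ over all such words is exactly $B_{n+2}-B_n$.

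Altogether,
\begin{equation}
(n-2)\Delta_n\le3\sigma(\Delta_{n+1}+\Delta_{n+2}).
\end{equation}
For $n_0\le n\le n_1$ this gives $\Delta_n\le(\Delta_{n+1}+\Delta_{n+2})/6$, and downward induction yields $\Delta_n\le2^{n-n_1}$. Thus $\Delta_{n_0}\le(2N)^{-n_0}$.

On the other hand, $W$ takes both signs on words of length $n_0$. Changing one letter at a time and using symmetry, we find a mixed word of length $n_0-1$. Equations (\ref{harnack}) and (\ref{mixed}) then give $\Delta_{n_0}\ge\delta\gamma^{n_0-1}\ge N^{-n_0}$, a contradiction. \eop

\subsection{The two sampling laws}

\begin{lemma}
\label{cons}
If $n_1^3N^{-\mu}$ is small enough, then $U$ and $u(\omega)=\rho(x^\omega)$ are both $\delta$-stationary with $\delta=O(n_1^3N^{-\mu})$.
\end{lemma}

\emph{Proof.} For the Moran process, label the individuals. Their stationary law is exchangeable, and each is replaced by type $j$ at rate $Ny_j$. Stationarity of the first $n$ types is Eq.~(\ref{hier}) with
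\[
J(\eta,j)=N\langle1_\eta y_j\rangle-NU(\eta j),
\]
where $1_\eta$ indicates that $n-1$ given individuals have the types $\eta$. Counting the individuals of type $j$ gives $N\langle1_\eta x_j\rangle=i_j(\eta)U(\eta)+(N-n+1)U(\eta j)$. Hence
\[
J(\eta,j)=i_j(\eta)U(\eta)-(n-1)U(\eta j)+\langle1_\eta a_j\rangle .
\]
Three draws with replacement are distinct and avoid the given individuals, except with probability $O(n/N)$. So $\langle1_\eta x_kx_lx_{l'}\rangle=U(\eta kll')+O(n/N)U(\eta)$. This yields Eq.~(\ref{J}) with $\delta=O(n_1^2/N)$. The errors sum to zero because $\sum_ja_j=\sum_jc_j=0$.

For the Fokker-Planck equation, Eq.~(\ref{bar}) with $f=x^\omega$ is Eq.~(\ref{hier}) with
\begin{equation}
{\cal E}(\eta,j)=\rho\big((a_j-a_j^0)x^\eta\big)+\frac12\sum_k\rho\big((b_{jk}-b^0_{jk})\partial_kx^\eta\big)+\sum_k\ell_k\big((\delta_{jk}-x_j)x^\eta\big).
\label{err}
\end{equation}
These errors also sum to zero over $j$. To bound them, put
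\[
g(s)=\int_0^s(1+r/s_0)^{-\mu}dr,\qquad H=s_0^\mu+\sum_jg(x_j),\qquad\Sigma=\sum_k\partial_kx^\eta .
\]
Then $s_0^\mu\le H\le Cs_0^\mu$, $sg'\le g$ and $(s+s_0)g''=-\mu g'$. From Eq.~(\ref{basic}) we obtain
\[
LH\ge-8\sigma H,\qquad Lx^\eta\ge(\mu-n_1s_0)\Sigma-Cn_1^2x^\eta,\qquad
\sum_{j,k}b_{jk}\,\partial_jH\,\partial_kx^\eta\ge-H(s_0\Sigma+Cn_1x^\eta).
\]
Therefore $L(x^\eta H)\ge H(\mu\Sigma/2-Cn_1^2x^\eta)$. On the face $x_k=0$ we have $D_k(x^\eta H)\ge x^\eta(1-n_1H)\ge x^\eta/2$. Equation~(\ref{bar}) with $f=x^\eta H$ now gives
\[
\sum_k\ell_k(x^\eta)+\mu s_0^\mu\rho(\Sigma)\le Cn_1^2s_0^\mu\,u(\eta).
\]
Hence each term in Eq.~(\ref{err}) is $O(n_1^3N^{-\mu})u(\eta)$. \eop

Since $n_1=O(\sigma\ln N)$ and $\delta/\gamma=O(n_1^5N^{-\mu})$, the two lemmas prove Theorem~\ref{valid}. Their smallness conditions follow from $E\le1$ when $C(d,\mu)$ is large.

\section{A zero-sum game that detects the truncation}
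\label{game}

The terms neglected in $L$ shift the frequency of an oscillation by roughly $N^{-2}$. We tune two oscillators so that the first is the faster one under $L$ and the slower one under $G$. A train of $m$ gears, each with ratio $K$, divides their phase difference by $K^m\approx N^5$. The last gear then turns almost deterministically, and its direction decides which strategy takes over. This requires $O(m)$ strategies, but only rates bounded by a power of $K$ that does not depend on $m$.

Fix $m$ and put $K=\lceil N^{5/m}\rceil$. In the list
\begin{equation}
K,\quad\Omega,\quad\Gamma,\quad1/\nu,\quad1/\kappa,\quad\Lambda,\quad1/\beta,\quad1/\varepsilon ,
\end{equation}
let each entry be the $100$th power of the preceding one. We take $m$ above an absolute constant, so that $\varepsilon^{-10}\le N^{1/10}$ for large $N$. From now on, limits refer to $N\to\infty$, and implied constants may depend on $m$. The auxiliary symbols of Sec.~\ref{stat} are no longer needed.

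\subsection{Oscillators and gears}

We first write down a polynomial system $\dot\xi=f(\xi)$ that the population is to imitate. Some pairs of coordinates are combined into complex variables $\zeta$, whose continuously lifted arguments are denoted by $\theta$. The two \emph{oscillators} are
\begin{equation}
\dot\zeta_A=\zeta_A\big(1+i-|\zeta_A|^4-\tfrac12{\rm Re}\,\zeta_A^4+\tfrac12{\rm Im}\,\zeta_A^4\big),\qquad
\dot\zeta_B=\lambda\zeta_B\big(1+i-|\zeta_B|^4\big),
\end{equation}
where $\lambda\in[\frac12,2]$ is chosen later. In the coordinates $\varrho_A=|\zeta_A|^{-4}-1-\frac12\cos4\theta_A$ and $\varrho_B=|\zeta_B|^{-4}-1$, both read
\begin{equation}
\dot\theta=\lambda,\qquad\dot\varrho=-4\lambda\varrho ,
\label{normal}
\end{equation}
with $\lambda$ replaced by $1$ for $A$. We abbreviate $\zeta_0=\zeta_A\bar\zeta_B$ and $\theta_0=\theta_A-\theta_B$.

There are $m+2$ \emph{rotors}, namely two clocks $\zeta_{\rm I},\zeta_{\rm II}$ and the gears $\zeta_1,\dots,\zeta_m$. Each obeys $\dot\zeta=\Gamma\zeta(1-|\zeta|^2)+iV\zeta$, with the angular velocities
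\begin{equation}
V_{\rm I}=\Omega,\qquad V_{\rm II}=K\Omega-p_0\,{\rm Im}\,\zeta_{\rm II},\qquad
V_j=-\frac{20}K\,p_j\,{\rm Im}\big(\zeta_{\rm II}\bar\zeta_{j-1}\big).
\end{equation}
With $r=1-1/K$, the real \emph{pulses} $p_1,\dots,p_m$ and $p_*$ obey
\begin{equation}
\dot p_j=\Gamma\big[1-r^2-p_j\big((1-r)^2+r|\zeta_{\rm I}-\zeta_j|^2\big)\big],\qquad
\dot p_*=\Gamma\big[K^{-1}-p_*\big(K^{-1}+|\zeta_m-1|^2\big)\big].
\end{equation}
The pulse $p_0$ obeys the first of these equations with $\zeta_j$ replaced by $1$. The output of the system is
\[
Y=4\sqrt K\,p_*\,{\rm Im}\,\zeta_m .
\]
Each component $f_i$ has degree at most five and involves at most nine real variables.

\subsection{Payoffs and mutations}

For each coordinate $\xi_i$ we introduce a \emph{slow node} $z_i\ge0$ and set
\[
s_i=\frac1{1+z_i},\qquad\xi_i=\frac{1/2-s_i}\kappa .
\]
One further slow node $z_*$ is called the \emph{latch}. The slow nodes are to follow
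\begin{equation}
\dot z_i=\kappa(1-z_i)+(1-s_i)F_i,\qquad F_i=8\kappa f_i(\xi),\qquad F_*=\tfrac12-s_*+Y .
\label{slow}
\end{equation}
Each $F_i$, including $F_*$, is a polynomial in the $s_k$ with coefficients $O(\kappa^{-5})$.

These polynomials are evaluated by fast nodes. A \emph{copy} $\hat z_k$ of $z_k$, and a \emph{gate} $v$ with predecessor $v^-$ and index $k$, obey
\begin{equation}
\dot{\hat z}_k=1+\Lambda[z_k-\hat z_k],\qquad\dot v=1+\Lambda\big[v^--(1+\hat z_k)v\big].
\label{fast}
\end{equation}
For given $z$, the values at which all square brackets vanish are called \emph{rest values}. For a copy this is $z_k$, and for a gate it is $s_k$ times the rest value of $v^-$.

Each monomial $c\,s^{\bf n}$ of $F_i$ gets its own chain of at most six gates, the first of which has index $i$. If $c>0$, the chain starts from $v^-=\hat z_i$ and ends in a gate $v$ with rest value $(1-s_i)s^{\bf n}$. We call it a \emph{production chain} and replace the corresponding term of Eq.~(\ref{slow}) by $cv$. If $c<0$, the chain starts from $v^-=1$ and ends in a gate $v$ with rest value $s_is^{\bf n}$. We then replace the term by $-|c|z_iv$.

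The nodes are divided into three \emph{modules}: one for each oscillator, and module $C$ for the rotors, the pulses and the latch. Each module has its own copies of the slow nodes that it uses. Writing $v_j$ for a node of any kind, the whole network has the form
\begin{equation}
\dot v_j={\cal N}_j(v)=c_j+\sum_kc_{jk}v_k-v_j\Big(n_j+\sum_kn_{jk}v_k\Big),
\end{equation}
with nonnegative coefficients, $c_j\ge\kappa$ and $n_j\in\{\kappa,\Lambda\}$.

The strategies of the game are the nodes, one \emph{reservoir} for each oscillator, and two strategies called $1$ and $2$. Their number is at most $C_1m$ for an absolute constant $C_1$. It can be raised to any given value by adding to module $C$ idle gates with $\dot v=1-\Lambda v$.

Node $j$ has frequency $x_j=\varepsilon_jv_j$, where $\varepsilon_j$ equals $\varepsilon$ for copies, $\varepsilon\beta$ for gates and $\varepsilon_z=\varepsilon\beta^2$ for slow nodes. Note that $n_{jk}>0$ implies $\varepsilon_j/\varepsilon_k=\beta$. A reservoir has frequency $\varepsilon_RR$, where $\varepsilon_R=\varepsilon^{3/4}$. For module $C$ we put $R=x_1+x_2$.

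Let $Q$ be the matrix with zero row sums whose off-diagonal entries are the sums of the following rates:
\begin{enumerate}
\item[(i)] from every strategy, $c_j\varepsilon_j$ to node $j$, $\Lambda\varepsilon_R$ to each reservoir, and $\varepsilon_R$ to each of $1$ and $2$;
\item[(ii)] from node $k$ to node $j$, the rate $c_{jk}\varepsilon_j/\varepsilon_k$;
\item[(iii)] from every node and reservoir to $1$, the rate $\Lambda$;
\item[(iv)] from the latch to $2$, the rate $\sqrt\varepsilon/\varepsilon_z$, and from $2$ to $1$, the rate $\sqrt\varepsilon$.
\end{enumerate}
Let $\iota=O(\Lambda\varepsilon_R)$ be the sum of the rates (i) over all targets. Let $g_j$ be the total of the rates (ii)--(iv) out of node $j$, minus $n_j$. Then $0\le g_j=O(\Lambda\beta^{-2})$, apart from an additional term $\sqrt\varepsilon/\varepsilon_z$ for the latch.

Next define an antisymmetric matrix ${\sf A}$. Put ${\sf A}_{jk}=-n_{jk}/\varepsilon_k$ whenever $n_{jk}>0$. A node $j$ of an oscillator receives $g_j/\varepsilon_R$ against its reservoir. A node $j$ of module $C$ receives $g_j$ against both $1$ and $2$. The transposed entries have the opposite sign, and all other entries vanish. Finally, with $\|{\sf A}\|=\max|{\sf A}_{jk}|$, set
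\begin{equation}
S=\frac1{16\kappa^2\nu\varepsilon_z},\qquad q={\bf1}+\frac SNQ,\qquad M=\frac{\sf A}{\|{\sf A}\|},\qquad
\frac w{1-w}=\frac{(N-1)S\|{\sf A}\|}{N^2}.
\end{equation}
For large $N$, this model has strength at most $\sigma=\varepsilon^{-5}$ and mutation floor $S\kappa\varepsilon_z\ge K$.

We rescale time so that the generators become $G/S$ and $L/S$. Since ${\sf A}$ is antisymmetric, $\phi=1-w$ and $\pi_j/\phi=1+S({\sf A}x)_j/N$. The drift of $x_j$ under either generator is therefore $x_j({\sf A}x)_j+(xQ)_j$, plus a polynomial with coefficients $O(\varepsilon^{-6}/N)$. Up to polynomials with coefficients $O(N^{-1/2})$, the drifts of the nodes, the reservoirs and $x_2$ are
\begin{align}
v_j:\quad&{\cal N}_j(v)+v_j\Big[\beta\sum_kn_{kj}v_k+g_j(R-1)-\iota\Big],\label{dv}\\
R:\quad&\Lambda(1-R)-\iota R-R\sum_jg_j\varepsilon_jv_j/\varepsilon_R,\label{dR}\\
x_2:\quad&\sqrt\varepsilon\,(z_*-x_2)+\varepsilon_R-\iota x_2-x_2\sum_jg_j\varepsilon_jv_j .\label{dx}
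\end{align}
Here $R$ and the sums refer to the module concerned, which is $C$ in Eq.~(\ref{dx}).

\subsection{Long-run behavior}

We follow two processes up to time $T=N^8$. The first is the Moran process, started from $P$. The second is the diffusion generated by $L/S$, started from $\rho$ and killed at the boundary. Let
\[
\Pi(\theta)=\frac{1-r^2}{1-2r\cos\theta+r^2}=\sum_{n\in\mathbb Z}r^{|n|}e^{in\theta}
\]
be the Poisson kernel. The next two lemmas are proved in Appendices \ref{appA} and \ref{appB}.

\begin{lemma}
\label{path}
For either process, and uniformly in $\lambda$, the following holds with probability $1-o(1)$. The process is not killed before $T$, and on the time interval $[N,T]$:

(a) All nodes are $O(\kappa^{-6})$. Copies and gates are within $O(\Lambda^{-1/5})$ of their rest values, and $|R-1|\le\varepsilon^{1/9}$.

(b) The quantities $\varrho_A$, $\varrho_B$ and, for the rotors, $|\zeta|-1$ are $O(\nu^{1/4})$. Over intervals of bounded length, each angle advances by the integral of its angular velocity ($1$, $\lambda$ or $V$), up to $O(\nu^{1/4})$. Up to $O(1/\Omega)$,
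\[
p_0=\Pi(\theta_{\rm I}),\qquad p_j=\Pi(\theta_{\rm I}-\theta_j),\qquad p_*=\frac1{1+2K(1-\cos\theta_m)} .
\]

(c) After an interval of length $N$ on which $Y\ge1$, we have $x_2=1-o(1)$ for as long as $Y\ge-\frac14$. After an interval of length $N$ on which $Y\le-1$, we have $x_1=1-o(1)$ for as long as $Y\le\frac14$.
\end{lemma}

One individual changes a coordinate $\xi_i$ by about $h=1/(4\kappa N\varepsilon_z)$, and $N^{-1}\le h\le N^{-9/10}$. Put
\begin{equation}
D=\frac1{2\pi}\int_0^{2\pi}\cos4\theta\,\sqrt{1+\tfrac12\cos4\theta}\;d\theta .
\label{D}
\end{equation}
This number is positive, because the square root is an increasing function of $\cos4\theta$.

\begin{lemma}
\label{shift}
There is a choice of $\lambda=\lambda(N)$ for which, with probability $1-o(1)$ and uniformly in $N\le t\le t'\le T$,
\[
\theta_0(t')-\theta_0(t)=\big(\pm\tfrac12+o(1)\big)Dh^2(t'-t)+O(N^4\ln^2N).
\]
The sign is $+$ for the diffusion and $-$ for the Moran process.
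\end{lemma}

\emph{Proof of Theorem~\ref{fail}.} We work on the events of the two lemmas, and first show that the gears do not slip. Put
\[
\psi=\theta_{\rm II}-K\theta_{\rm I},\qquad\chi_j=K\theta_j-\theta_{j-1}+\psi ,
\]
so that $\theta_{\rm II}-\theta_{j-1}=K(\theta_{\rm I}-\theta_j)+\chi_j$.

Cut $[N,T]$ into intervals of length $\tau=2\pi/\Omega$. In each of them $\theta_{\rm I}$ makes one uniform turn, up to $O(\nu^{1/4})$. Since $\Pi\le2K$, the quantities $\psi$, $K\theta_j$ and $|\zeta_j|$ vary only by $O(K/\Omega)$ for $0\le j\le m$. As $\Pi'=O(K^2)$, they may be frozen when we integrate the angular velocities. The mean of $\Pi(\theta)\sin(K\theta+\chi)$ over a turn is $r^K\sin\chi$, and $r^K\to1/e$. Hence the increments over one interval are
\begin{equation}
\Delta\psi=-\tau\big(e^{-1}\sin\psi+o(1)\big),\qquad
K\Delta\theta_j=-\tau\big(20e^{-1}|\zeta_{j-1}|\sin\chi_j+o(1)\big).
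\label{incr}
\end{equation}
Also $|\Delta\theta_0|\le(1+o(1))\tau$ and $0.9\le|\zeta_{j-1}|\le1.2$. Thus $|\Delta\theta_{j-1}|+|\Delta\psi|<2\tau$ for every $j$, whereas $|K\Delta\theta_j|>3\tau$ when $|\sin\chi_j|\ge\frac12$.

It follows that $\chi_j$ moves in steps of size $o(1)$, cannot cross an arc where $\sin\chi_j\ge\frac12$ upward, and cannot cross an arc where $\sin\chi_j\le-\frac12$ downward. By Eq.~(\ref{incr}), the same holds for $\psi$. All these angles therefore stay within $O(1)$ of their values at time $N$. So $\theta_j-\theta_{j-1}/K$ is constant up to $O(1/K)$, and Lemma~\ref{shift} gives
\begin{equation}
\theta_m(t')-\theta_m(t)=\big(\pm\tfrac12+o(1)\big)Dh^2K^{-m}(t'-t)+O(1/K).
\label{last}
\end{equation}
The last gear thus makes at least of order $N$ revolutions. It never retreats by more than $O(1/K)$, and it needs much more time than $N$ to cross an arc of length $K^{-1/2}$.

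By Lemma~\ref{path}(b),
\[
Y=\frac{4\sqrt K\sin\theta_m}{1+2K(1-\cos\theta_m)}+o(1).
\]
Modulo $2\pi$, we have $Y\ge1$ for $\theta_m\in[K^{-1/2},2K^{-1/2}]$, and $Y\ge-o(1)$ for $\theta_m\in[0,2\pi-K^{-1/4}]$. For the diffusion, $\theta_m$ increases. By Eq.~(\ref{last}) and Lemma~\ref{path}(c), $x_2=1-o(1)$ during all but a fraction $o(1)$ of each full revolution. For the Moran process, $\theta_m$ decreases, and the mirror image of this argument applies to $x_1$.

The Moran process is stationary, so $P(x_1)$ equals the expected time average of $x_1$ on $[0,T]$, which tends to $1$. For the diffusion, $\rho$ is a smooth nonnegative solution of $L^*\rho=0$ in the open simplex. The parabolic comparison principle on smooth subdomains shows that the density of the killed process never exceeds $\rho$. Hence $\rho(x_2)$ is at least the expected time average of $x_2$, counted as zero after killing, and this also tends to $1$.

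Finally, given a large $d$, take $m=\lfloor d/C_1\rfloor$ and add idle gates. The strength $\varepsilon^{-5}$ is a power of $K=\lceil N^{5/m}\rceil$ with an absolute exponent. It is therefore at most $N^{C_*/d}$ for a suitable absolute constant $C_*$. \eop

\section{Discussion}

Theorem~\ref{valid} justifies the stationary solution of the Fokker-Planck equation whether or not its current vanishes. The game may have cycles, chaos or many metastable states, and $Nw$ may grow like a power of $N$. Although the mixing time can be exponential in $\sigma$, the truncation error is amplified only polynomially. The amplification is governed by the number of compositions of a sample of about $\sigma\ln N$ individuals. The same proof covers the classical Wright-Fisher diffusion with coefficients $a^0$ and $b^0$, whose stationary moments solve Eq.~(\ref{hier}) without error.

Theorem~\ref{fail} shows that an amplification of order $\sigma^{cd}$ does occur. This mechanism differs from the failure described in Refs.~\cite{hanggi,zhou,mobilia}. It involves neither rare barrier crossings nor the boundary of the simplex, and it appears after a time polynomial in $N$. The population accumulates a small systematic bias until the bias exceeds the noise.

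The result concerns the worst case. Our examples have finely tuned payoffs and parent dependent mutation rates, both varying with $N$, and the constant $C_*$ is enormous. We make no claim of failure for a fixed or generic game, or for uniform mutation. We also do not know whether $d\alpha_d$ converges. What the examples establish is that, once $\sigma$ grows like any power of $N$, a justification of the approximation must use the number of strategies or some further property of the model.

\appendix

\section{Pathwise estimates}
\label{appA}

Here we prove Lemma~\ref{path}.

\emph{The boundary.} Put $\Psi=\sum_j(x_j+s_0)^{-20}$, with $s_0=5\sigma/N$ and $\sigma=\varepsilon^{-5}$. Since the mutation floor is at least $K$, Eq.~(\ref{basic}) gives
\[
L\Psi\le20\sum_j(x_j+s_0)^{-21}(21-K+8\sigma x_j)\le-\Psi+C\sigma^{21}.
\]
Also $D_k\Psi\le0$ on the face $x_k=0$, so Eq.~(\ref{bar}) gives $\rho(\Psi)\le C\sigma^{21}$. On the boundary, $\Psi\ge s_0^{-20}$. By optional stopping, the diffusion is killed before $T$ with probability at most $Cs_0^{20}\sigma^{21}(1+T)=o(1)$.

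\emph{The noise.} Let ${\cal M}$ be a martingale, starting at zero, whose predictable quadratic variation $\langle{\cal M}\rangle$ is continuous and at most $N^{O(1)}$. Let $0<\gamma\le N$, and suppose that the jumps of ${\cal M}$ are at most $1/\gamma$ in modulus. Then, with probability $1-o(1)$,
\begin{equation}
|{\cal M}_{t'}-{\cal M}_t|\le\gamma\big(\langle{\cal M}\rangle_{t'}-\langle{\cal M}\rangle_t\big)+\gamma^{-1}\ln^2N\qquad\text{for all }t\le t'\le T .
\label{noise}
\end{equation}
Indeed, the exponentials of $Z^\pm=\pm\gamma{\cal M}-\gamma^2\langle{\cal M}\rangle$ are supermartingales. With probability $1-o(1)$, both $Z^\pm$ stay below $\ln N$, and hence above $-N^{O(1)}$. After $Z^\pm$ first falls to or below an integer $-k$, it later exceeds $-k+\ln^2N-1$ with probability at most $e^{1-\ln^2N}$. A union bound over $k$ proves Eq.~(\ref{noise}).

We apply this to a bounded number of martingales, stopped if the estimates already obtained fail. The noise then acts like an \emph{extra drift} of at most $\gamma$ times the variance rate, plus an \emph{offset} $\varpi=\gamma^{-1}\ln^2N$.

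The rest of the argument is deterministic and uses the following comparison. Suppose that the drift of a variable $X$, extra drift included, is at most $-c<0$ whenever $X>B$. Then $X\le B+\varpi$ from time $(X_0-B)_+/c$ on, as one sees by considering the last time at which $X\le B$. Likewise, $X$ cannot cross against its drift a band much wider than $\varpi$. The waiting times below add up to less than $\varepsilon^{-5}\le N$, and each estimate persists until $T$ once it holds.

\emph{Upper bounds.} Let $\varepsilon_RX$ be the total frequency of an oscillator module together with its reservoir. Payoffs cancel in the drift of $X$, which is
\begin{equation}
\Lambda(1-X)-\iota X-\Lambda\varepsilon^{1/4}\sum z_k+O(\Lambda\varepsilon^{1/4}).
\label{mass}
\end{equation}
The sum runs over the two slow nodes, which are read by module $C$. The variance rate is at most $\varepsilon^{1/4}(1+X)$. Taking $\gamma=\varepsilon^{-1/8}$, we obtain $R\le X\le1+\varepsilon^{1/9}$. In module $C$ we have $R\le1$. So $g_j(R-1)\le o(\kappa)$ for every node.

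The variance rate of $v_j$ is at most $2(1+v_j)/(S\varepsilon_j)$. We take $\gamma=(S\varepsilon_j)^{1/2}$. For slow nodes, this gives
\begin{equation}
\text{extra drift}\le8\kappa\sqrt\nu\,(1+v_j),\qquad\varpi=4\kappa\sqrt\nu\,\ln^2N .
\label{nodenoise}
\end{equation}
For copies and gates, both bounds gain a factor $\sqrt\beta$.

We now apply the comparison to Eq.~(\ref{dv}) in four stages.
\begin{enumerate}
\item Gates in production chains have no term with $\beta$. The bracket in Eq.~(\ref{fast}) is at most $-v$ for a first gate with $v\ge1$, and at most $v^--v$ for later gates. So these gates become $O(1)$, whatever the size of the copies.
\item Slow nodes have no term with $\beta$ either. Their total drift is now at most $O(\kappa^{-5})-\kappa z_i/2$, so they become $O(\kappa^{-6})$.
\item For the remaining gates, the term with $\beta$ is now $O(\beta\kappa^{-11})v_j$, so they become $O(1)$.
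\item For copies, that term is $O(\beta\Lambda)v_j$, so they become $O(\kappa^{-6})$.
\end{enumerate}
With these bounds, $X-R=O(\varepsilon^{1/4}\kappa^{-6})$, and Eq.~(\ref{mass}) also gives $R\ge1-\varepsilon^{1/9}$. In module $C$ we get $1-R=O(\varepsilon_R)$. Consequently, the drift of every node is ${\cal N}_j(v)+O(\sqrt\beta)$.

\emph{Copies and gates.} The drift of a slow node is $O(\kappa^{-11})$, and its variance rate is $O(\kappa^{-4})$. By Eq.~(\ref{noise}) with $\gamma=\Lambda^{1/4}$, it changes by at most $\Lambda^{-1/5}$ in any window of length $\Lambda^{-1/2}$. Freeze the rest values at the start of such a window. Copies and gates relax at rate at least $\Lambda$, and the rest values of the gates are at most $1$. Apply the comparison first to the copies and then along each chain, using a tenth of the window at each stage. At the end of the window, all are within $O(\Lambda^{-1/5})$ of their rest values. This proves (a). It also shows that the drift of each slow node is given by Eq.~(\ref{slow}), up to $O(\kappa^{-11}\Lambda^{-1/5})=O(\kappa^9)$.

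\emph{Confinement of $\xi$.} If $\xi_i\ge0$ and $f_i\le-1$, the right side of Eq.~(\ref{slow}) is at most $-\kappa(3+z_i)$. If $\xi_i\le0$ and $f_i\ge1$, it is at least $\kappa$. In both cases it dominates the extra drift in Eq.~(\ref{nodenoise}). Since $|d\xi_i/dz_i|\le1/\kappa$, the offset in $\xi_i$ is $o(1)$.

For a pulse, $f_i\le-1$ if $p\ge3K$, and $f_i\ge1$ if $p\le0$. So all pulses enter $[-1,4K]$.

Next treat the complex variables in the order $A,B,{\rm I},{\rm II},1,\dots,m$. Suppose that one coordinate satisfies $|\xi_i|\ge3$ and that the other has modulus at most $2|\xi_i|$. Then $f_i\,{\rm sgn}\,\xi_i\le-1$. For the oscillators, this holds because the quartic form is at least $|\zeta|^4/4$. For the rotors, it holds because the bounds on the earlier variables give $|V|\le\Gamma|\zeta|$. A bound $B\ge6$ on both coordinates thus improves to $B/2+1$. Starting from $B=1/\kappa$, we reach the bound $6$ in $O(\ln N)$ stages.

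From now on $s_i=\frac12+O(\kappa K)$, and $d\xi_i/dz_i=s_i^2/\kappa$. By Eq.~(\ref{slow}) and the choice of $S$, a fixed smooth function $g(\xi)$ with bounded derivatives has
\begin{equation}
\text{drift}=f\cdot\nabla g+\nu\nabla^2g+O(\sqrt\kappa),\qquad\text{variance rate}=O(\nu).
\label{eff}
\end{equation}

\emph{Cycles and pulses.} On $|\zeta|\le\frac12$ we have $f\cdot\nabla|\zeta|^2\ge0$, so the drift of $|\zeta|^2$ is at least $3\nu$. By Eq.~(\ref{noise}) with a small constant $\gamma$, each complex variable leaves this disk within time $O(\nu^{-1}\ln^2N)$.

After that we use $\gamma=\nu^{-1/2}$, for which extra drift and offset are $o(\nu^{1/4})$. Apply the comparison to $\varrho$, using Eq.~(\ref{normal}), and to $|\zeta|^2$ for the rotors, using $f\cdot\nabla|\zeta|^2=2\Gamma|\zeta|^2(1-|\zeta|^2)$. This keeps $\zeta$ away from the origin and gives the first statement of (b). Equation~(\ref{eff}) for the lifted angles gives the second.

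A pulse relaxes at rate at least $\Gamma/K^2$ toward the value stated in (b), up to $o(1/\Omega)$. In a window of length $\Gamma^{-1/2}$, that value changes by $o(1/\Omega)$. Comparison on such windows gives the third statement of (b).

\emph{The latch.} Including the extra drift, the drift of $z=z_*$ is
\[
\kappa(1-z)+\frac z{1+z}\Big(\frac z{1+z}-\frac12+Y\Big)+o(\kappa)(1+z),
\]
and the offset is $o(\kappa)$. If $Y\ge1$, this drift is at least $\kappa/3$ on $[0,\kappa^{-1/2}]$. If only $Y\ge-\frac14$, it is still positive on $[\kappa^{-1/2}/2,\kappa^{-1/2}]$. If $Y\le-1$, it is at most $-\kappa$ for $z\ge\sqrt\kappa$. If only $Y\le\frac14$, it is still negative on $[\sqrt\kappa,2\sqrt\kappa]$. So in the first case of (c), the latch reaches and keeps $z_*\ge\kappa^{-1/2}/2$. In the second case, it reaches and keeps $z_*\le2\sqrt\kappa$.

By (a) and the value of $g_j$ for the latch, the drift (\ref{dx}) equals
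\[
\sqrt\varepsilon\,\big[z_*(1-x_2)-x_2+o(1)\big].
\]
The variance rate of $x_2$ is at most $\varepsilon$. Comparison with $\gamma=\varepsilon^{-1/4}$ gives $x_2=1-o(1)$ in the first case and $x_2=o(1)$ in the second. Since $x_1+x_2=1-o(1)$, this proves (c). \eop

\section{Derivation of the frequency shift}
\label{appB}

Here we prove Lemma~\ref{shift}. We construct a phase with almost constant drift, as in the phase reduction of noisy oscillators \cite{schwabedal}, and apply both generators to it.

Consider one oscillator module together with its reservoir, with $\lambda$ replaced by $1$ for $A$. Its strategies have zero payoff against all others, and $\phi$ is constant. Mutations into it from outside do not depend on the parent. Hence, for $j$ in the module, $y_j$ depends only on the frequencies in the module. Both generators therefore act on functions of these frequencies alone. In particular, the gears exert no force at all on the oscillators.

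\emph{Coordinates.} We use $(\theta,\varrho,e)$. The vector $e$ consists of the deviations of the copies and gates from their rest values, multiplied by $\Lambda^{1/6}$, and of $\varepsilon^{-1/16}(R-1)$. By Lemma~\ref{path}, both $\varrho$ and $e$ are $o(1)$ on $[N,T]$.

Let ${\cal A}$ be the class of smooth functions of $\theta\in\mathbb R/2\pi\mathbb Z$, $|\varrho|\le\frac14$ and $e$, depending on $N$ and $\lambda$, with the following property. Each derivative, including the function itself, is continuous in $\lambda$ and bounded on compact sets, uniformly in $N$ and $\lambda$. Let ${\cal B}$ consist of the functions $u_0(\theta,\varrho)+u_1/\Lambda$ with $u_0,u_1\in{\cal A}$.

Put $h_j=h$ for slow nodes, $h_j=\Lambda^{1/6}/(N\varepsilon_j)$ for copies and gates, and $h_j=\varepsilon^{-1/16}/(N\varepsilon_R)$ for the reservoir. Then $h_j\le\sqrt\beta\,h$ unless $j$ is slow. If $u\in{\cal B}$ or $u=\theta$, the derivatives with respect to the frequencies satisfy
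\begin{equation}
\partial_{j_1}\cdots\partial_{j_n}u\in N^nh_{j_1}\cdots h_{j_n}\,{\cal A}\qquad(1\le n\le4).
\label{deriv}
\end{equation}
A derivative with respect to a slow node also acts on $e$, at the cost of a factor $O(\Lambda^{1/6})$. Four such factors are absorbed by the $1/\Lambda$ in the definition of ${\cal B}$. The definitions also give
\begin{equation}
Nh_jx_j\in\varepsilon^{-1/16}{\cal A},\qquad N^2h_j^2(x_j+y_j)/S\in\nu{\cal A}.
\label{sizes}
\end{equation}

\emph{The phase.} By Eqs.~(\ref{slow}), (\ref{dv}) and (\ref{dR}), the first order part of $L/S$ has the components (\ref{normal}) in $(\theta,\varrho)$, up to $\kappa{\cal A}$. Its components in $e$ lie in $\Lambda(-{\sf B}e+\kappa{\cal A})$. Here $-{\sf B}$ is the Jacobian of the brackets in Eq.~(\ref{fast}) and of $1-R$, taken at the rest values for $z=(1,1)$. The matrix ${\sf B}$ is constant and triangular, with positive diagonal. By Eqs.~(\ref{deriv}) and (\ref{sizes}), the second order part maps ${\cal B}$ and $\theta$ into $\nu{\cal A}$. So, for $u\in{\cal B}$ and for $u=\theta$,
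\begin{equation}
(L/S-L_0)u\in\nu{\cal A},\qquad L_0=\lambda(\partial_\theta-4\varrho\,\partial_\varrho)-\Lambda({\sf B}e)\cdot\nabla_e .
\label{L0}
\end{equation}

Given $\varphi\in{\cal A}$, let $c$ be the mean of $\varphi(\cdot,0,0)$, and define
\begin{align*}
\lambda u_0&=\int_0^\theta\big[\varphi(t,0,0)-c\big]dt-\int_0^\infty\big[\varphi(\theta+t,\varrho\exp(-4t),0)-\varphi(\theta+t,0,0)\big]dt,\\
u_1&=-\int_0^\infty\big[\varphi(\theta,\varrho,\exp(-t{\sf B})e)-\varphi(\theta,\varrho,0)\big]dt .
\end{align*}
The improper integrals converge exponentially, together with all derivatives. Hence $u=u_0+u_1/\Lambda$ lies in ${\cal B}$, and $L_0u-(\varphi-c)\in\Lambda^{-1}{\cal A}$. By Eq.~(\ref{L0}), $Lu/S-(\varphi-c)\in\nu{\cal A}$.

Start from $L\theta/S\in\lambda+\nu{\cal A}$. Whenever the remainder is $\nu^n\varphi$, subtract $\nu^nu$. This replaces the remainder by a constant plus an element of $\nu^{n+1}{\cal A}$. After $m$ steps we obtain a function $\Theta\in\theta+\nu{\cal B}$ and a number $\omega=\lambda+O(\nu)$, continuous in $\lambda$, with
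\begin{equation}
L\Theta/S=\omega+O(\nu^m)=\omega+o(h^2).
\label{phase}
\end{equation}
The last step uses $\nu^m\le N^{-5}$.

\emph{The neglected terms.} Write $\tilde a_j=a_j/S$ for the drift of $x_j$. Taylor's formula gives
\begin{equation}
\frac{(G-L)\Theta}S=\frac1{6N^2}\Big[\sum_j\tilde a_j\partial_j^3\Theta-3\sum_{j,k}(x_k\tilde a_j-x_j\tilde a_k)\partial_j^2\partial_k\Theta\Big]
+O\Big(\frac{N^2}S\sum_j(x_j+y_j)h_j^4\Big),
\end{equation}
where the sums run over the module and its reservoir. By Eq.~(\ref{sizes}), the remainder is $O(\nu h^2)$. For every $j$ we have $Nh_j\tilde a_j=O(\Lambda)$. The double sum therefore contributes $O(\Lambda\varepsilon^{-1/16}h/N)$, which is $o(h^2)$ because $Nh\ge1/\varepsilon$. In the single sum, the strategies other than the slow nodes contribute $O(\Lambda\beta h^2)=o(h^2)$. For the two slow nodes, $Nh\tilde a_j=f_j+o(1)$ and $\partial_j^3\Theta=(Nh)^3[\partial_{\xi_j}^3\theta+o(1)]$. Writing $\zeta=\xi_1+i\xi_2$, we find
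\begin{equation}
\frac{(G-L)\Theta}S=\frac{h^2}6\big[f_1\partial_{\xi_1}^3\theta+f_2\partial_{\xi_2}^3\theta+o(1)\big].
\label{third}
\end{equation}

From $\theta={\rm Im}\ln\zeta$ we get $\partial_{\xi_1}^3\theta=-2|\zeta|^{-3}\sin3\theta$ and $\partial_{\xi_2}^3\theta=-2|\zeta|^{-3}\cos3\theta$. The time integral of the leading terms in the bracket over one period of the cycle $\varrho=0$ is therefore
\[
-2\oint\big(|\zeta|^{-3}\sin4\theta\;d|\zeta|+|\zeta|^{-2}\cos4\theta\;d\theta\big)=-6\int_0^{2\pi}|\zeta|^{-2}\cos4\theta\;d\theta .
\]
By Eq.~(\ref{D}), this equals $-12\pi D$ for $A$. It vanishes for $B$.

By Lemma~\ref{path}(b), the trajectory follows the cycle up to $o(1)$ during each period. Thus, up to a bounded error, the integral of the drift of $\Theta_A-\Theta_B$ over $[t,t']$ is $t'-t$ times
\[
\omega_A-\omega_B+o(h^2)\quad\text{for the diffusion},\qquad
\omega_A-\omega_B-Dh^2+o(h^2)\quad\text{for the Moran process}.
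\]
The difference $\omega_A-\omega_B=1-\lambda+O(\nu)$ is continuous on $[\frac12,2]$. By the intermediate value theorem, we can choose $\lambda$ so that it equals $Dh^2/2$.

Finally, $\Theta_A-\Theta_B=\theta_0+O(\nu)$, and its variance rate is $O(\nu)$ by Eqs.~(\ref{deriv}) and (\ref{sizes}). Equation~(\ref{noise}) with $\gamma=N^{-4}$ bounds the increments of its martingale part by $O(N^4\ln^2N)$. This proves the lemma. \eop

\end{document}
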